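# Finding maximum correlations under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized algorithm is given that always finds the most highly correlated pair among $p$ variables, and more generally the closest pair in any metric space. It computes $O(H)$ correlations in expectation, where $H$ is the Euclidean norm of the histogram of pairwise angles, with bin width equal to the smallest angle. Brute force pays the $\ell_1$-norm of the same histogram. No assumption on dependence or dimension is needed. For algorithms that see the data only through correlations, the bound is worst-case optimal throughout the range $10p\le H\le p^2$, and randomness is needed to attain it when $H=o(p^2)$. If each correlation is uniform on $[-1,1]$ and disjoint sets of variables have independent correlations, the worst such model costs $\Theta(p^{3/2})$.

## 1 Introduction

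Treelets [2] and exact motif discovery in time series [3] both call for the two most highly correlated of $p$ variables. In a general metric space the same task is the closest pair problem. When each correlation or distance is expensive, the natural cost is the number of them computed, and brute force computes $p(p-1)/2$.

Fillmore [1] correlates every variable with one "bridge" variable and skips the pairs that the triangle inequality rules out. That paper derives an expected cost of $\Theta(p)$ when the correlations are iid uniform on $[-1,1]$. No random dataset with $p\ge3$ obeys this model, since three variables cannot all have correlations near $-1$. The paper asks what happens for other distributions, and under dependence.

The same gap appears in metric search, where bridges are called pivots [4, 5]. The histogram of distances is the usual predictor of cost there, but the standard analysis treats distances as independent [6], and rules for choosing pivots are justified by experiment [7]. The rigorous results are of other kinds. There are lower bounds for concentrated distances [8, 9], and an exact description of the cheapest certificate for a single query [10]. There are also near-linear closest pair algorithms for bounded doubling dimension [11, 12], whose cost grows exponentially with that dimension.

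In this paper we show that the histogram alone bounds the cost. To our knowledge, no such guarantee was known without an assumption on independence or dimension. Measure distance by the angle $\arccos\rho$, and let $H$ be the Euclidean norm of the histogram of all $p^2$ distances, with bin width equal to the closest pair distance $\delta$.

- In every metric space, the closest pair can be found with $O(H)$ distance computations and $O(H+p\log^2p)$ further time, in expectation (§4, §5). The algorithm never errs and needs to know neither $H$ nor $\delta$.
- For every $B$ between $10p$ and $p^2$, correlation matrices with $H\le B$ require $\Omega(B)$ computations in the worst case, and $\Omega((pB)^{2/3})$ if the algorithm is deterministic (§6). For general metrics, we also match each individual histogram with $H\ge12p$ and $\delta>0$ by a hard input whose histogram lies below it, up to logarithmic factors in $p$ and the aspect ratio.
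- Suppose that disjoint sets of variables have independent correlations, that the angles have bounded density, and that $\Pr[\text{angle}\le r]\asymp r^D$ with $D\ge2$. Then the cost is $O(p^{2-1/D})$, and this is sharp for integer $D$ (§7). For uniform correlations, the worst-case order is $p^2$, $p^{3/2}$ or $p$, according to how much independence is assumed.

Two limits should be kept in mind. First, angles lie in $[0,\pi]$, so $H=o(p^2)$ forces the largest correlation to tend to $1$, as it does in the model of [1]. Second, our lower bounds concern algorithms that see only correlations, and they allow $n=p+1$ observations. Hashing [13] and fast matrix multiplication [14] use the observations themselves and are not subject to these bounds.

We fix notation in §2 and isolate the main idea in §3.

## 2 Problem formulation and notation

After centering and scaling, the variables are unit vectors $x_1,\dots,x_p$. Their correlations are $\rho_{ij}=\langle x_i,x_j\rangle$ and their angles are $\theta_{ij}=\arccos\rho_{ij}$. Every positive semidefinite $p\times p$ matrix with unit diagonal arises in this way from $p+1$ observations. The bridge bound of [1] is the triangle inequality
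$$\theta_{ij}\ge|\theta_{ib}-\theta_{jb}|. \tag{1}$$
Our upper bounds use only (1), symmetry and $\theta_{ii}=0$, so they hold for any pseudometric $\theta$.

The task is to find a pair attaining $\delta:=\min_{i\ne j}\theta_{ij}$. An algorithm learns about $\theta$ only by *reading* entries. Real arithmetic, rounding and uniform sampling take unit time. Logarithms are to base 2.

For $r>0$, let $h_r(k)$ be the number of the $p^2$ entries $\theta_{ij}$ that lie in the *bin* $[kr,(k+1)r)$. For $r=0$, each value is its own bin. Put
$$H(r):=\|h_r\|_2,\qquad H:=H(\delta).$$
Since $\|h_r\|_1=p^2$, we have $p\le H(r)\le p^2$. We also count coincidences between entries:
$$A(r):=\#\{(i,j,k,l):|\theta_{ij}-\theta_{kl}|\le r\}.$$
This is an approximate version of the count of distance quadruples in [15]. For every integer $L\ge1$,
$$H(r)^2\le A(r),\qquad A(Lr)\le(2L+1)H(r)^2. \tag{2}$$
The first inequality holds because entries in one bin are within $r$ of each other. For the second, entries within $Lr$ lie in bins at most $L$ apart, and $\sum_k h_r(k)h_r(k+u)\le H(r)^2$ for every $u$.

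## 3 Warm-up

In this section a radius $r$ is given, along with two sets of variables $P$ and $Q$. We want all pairs $(i,j)\in P\times Q$ with $\theta_{ij}\le r$. Here $H$ and $A$ count only entries in $P\times Q$, and (2) still holds.

The idea is to take each new bridge from a pair that the earlier bridges failed to eliminate.

**Algorithm 1.** Start with $G=P\times Q$.

(a) Repeat $k$ times, stopping if $G$ becomes empty: draw $(a,b)$ uniformly from $G$, read all angles to $b$, and delete from $G$ every $(i,j)$ with $|\theta_{ib}-\theta_{jb}|>r$.

(b) Read the pairs left in $G$.

By (1), no pair within distance $r$ is deleted. The next lemma shows that each bridge deletes about half of the remaining pairs, until only about $H(r)$ are left.

**Lemma 1.** *Let $G\subseteq P\times Q$ be any nonempty set, and let $w\ge0$. Draw $(a,b)$ uniformly from $G$, and let $G'=\{(i,j)\in G:|\theta_{ib}-\theta_{jb}|\le w\}$. Then*
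$$E|G'|\le\tfrac12|G|+\tfrac12\sqrt{A(2w)}.$$

*Proof.* Say that $(k,l)$ *spares* $(i,j)$ if $|\theta_{il}-\theta_{jl}|\le w$. Among the ordered pairs $(e,f)\in G\times G$, let $S$ count those in which $f$ spares $e$, and let $M$ count those in which each spares the other. Then $S=|G|\,E|G'|$. By symmetry and inclusion-exclusion, $2S-M\le|G|^2$.

If $(i,j)$ and $(k,l)$ spare each other, then both $\theta_{il}$ and $\theta_{kj}$ are within $w$ of $\theta_{jl}$. Hence $|\theta_{il}-\theta_{kj}|\le2w$. The map $((i,j),(k,l))\mapsto((i,l),(k,j))$ is injective, so $M\le A(2w)$.

Since also $M\le|G|^2$, we have $M\le|G|\sqrt{A(2w)}$. Substituting this in $2S\le|G|^2+M$ gives the result. □

Iterating the lemma, after $k$ bridges
$$E|G|\le2^{-k}|P||Q|+\sqrt{A(2r)}. \tag{3}$$
With $k=\lceil2\log p\rceil$, Algorithm 1 therefore reads $O(p\log p+H(r))$ entries in expectation.

Inequality (3) is also a guarantee for pivot tables. Regard $P$ as the queries and $Q$ as the database, and let $\kappa$ be the probability that two independently drawn query-to-data distances agree to within $2r$. Then some set of at most $k$ pivots leaves at most a fraction $2^{-k}+\sqrt\kappa$ of the query-data pairs unpruned.

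Algorithm 1 has three shortcomings. It needs the radius, it takes quadratic time to maintain $G$, and it spends $p\log p$ reads on bridges even when $H$ is of order $p$. We remove all three next.

## 4 The main algorithm

From now on $P=Q=\{1,\dots,p\}$. To store $G$ compactly, we round the angles to a randomly shifted grid. The grids start coarse and become finer, which keeps the total effect of cell boundaries bounded.

**Algorithm 2** (filter, with radius $r>0$ and integer $T\ge0$). Start with $G=P\times P$. For $\ell=0,1,\dots,T$:

- (1) Set $w_\ell=r$ if $\ell=0$, and $w_\ell=2^{T-\ell}r$ otherwise.
- (2) Draw $(a,b)$ uniformly from $G$, and read all angles to $b$.
- (3) Cut the line into half-open cells of length $w_\ell$, with an independent uniform shift.
- (4) Keep $(i,j)\in G$ if and only if the cell containing $\theta_{jb}$ meets $[\theta_{ib}-r,\theta_{ib}+r]$.

By (1), every pair with $\theta_{ij}\le r$ is kept. In particular $G$ is never empty, because it contains the diagonal.

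The radius is chosen by sampling, in the spirit of Rabin's closest pair algorithm [16]. However, we use the smallest *gap between* sampled distances, where Rabin uses the smallest distance. Let $C_0=2\cdot10^6$. We make no attempt to optimize constants.

**Algorithm 3.** For $t=0,1,2,\dots$, run the following phase with budget $B=2^tp$.

- (1) If $B\ge p^2$, read every entry and return a closest pair.
- (2) Read $m=\lceil p^2/B\rceil$ entries, drawn independently and uniformly from all $p^2$. Let $r$ be the smallest absolute difference between two of these $m$ samples. If $r=0$, go to the next phase.
- (3) Run Algorithm 2 with radius $r$ and $T=t$. If $|G|>C_0B$, go to the next phase.
- (4) Read all pairs in $G$. If some pair with $i\ne j$ has $\theta_{ij}\le r$, return the closest such pair.

Whenever step (4) returns, we have $\delta\le r$, so $G$ contains every closest pair. The answer is therefore always correct.

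## 5 Analysis of the main algorithm

**Theorem 1.** *On every pseudometric space with $p\ge2$ points, Algorithm 3 returns a closest pair. In expectation it reads $O(H)$ entries and takes $O(H+p\log^2p)$ further time.*

We first analyze the filter (Lemma 2) and then the choice of radius (Lemma 3).

**Lemma 2.** *Algorithm 2 reads at most $(T+1)p$ entries, and its output satisfies*
$$E|G|\le\frac{5H(r)^2}{2^Tp}+6H(r).$$
*In expected time $O((T+1)p\log p)$ it produces a representation of $G$ from which $|G|$ is known and $G$ can be listed in time $O(|G|)$.*

*Proof.* Let $G_\ell$ be the set after round $\ell$. A pair kept in that round has $|\theta_{ib}-\theta_{jb}|\le w_\ell+r\le2w_\ell$.

In round 0 the bridge is uniform, so by (2),
$$E|G_0|\le\frac1p\,\#\{(i,j,b):|\theta_{ib}-\theta_{jb}|\le2r\}\le\frac{A(2r)}p\le\frac{5H(r)^2}p.$$
For $\ell\ge1$, (2) gives $A(4w_\ell)\le9\cdot2^{T-\ell}H(r)^2$. Lemma 1 with $w=2w_\ell$ then gives
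$$E|G_\ell|\le\tfrac12E|G_{\ell-1}|+\tfrac32\,2^{(T-\ell)/2}H(r).$$
Unrolling this recurrence proves the bound on $E|G|$, since $\frac32\sum_{j\ge0}2^{-j/2}<6$.

We store $G$ as a union of nonempty rectangles $I\times J$ whose sets $J$ are pairwise disjoint. To draw from $G$, choose a rectangle with probability proportional to $|I||J|$, and then a uniform pair in it. To carry out step (4) on a rectangle, split $J$ according to the cell containing $\theta_{jb}$. Then copy each $i\in I$ to the parts whose cells meet $[\theta_{ib}-r,\theta_{ib}+r]$.

This interval meets at most three cells, and it meets $1+2r/w_\ell$ cells in expectation over the shift. So at every round,
$$E\sum|I|\le3p\prod_{j\ge0}(1+2^{1-j})\le3e^4p,\qquad\sum|J|\le p.$$
With sorting and binary search, a round takes expected time $O(p\log p)$. □

**Lemma 3.** *In a phase with $10H\le B<p^2$, with probability at least $0.88$ we have both $r>\delta$ and $H(r)\le200B$.*

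*Proof.* We have $m\ge2$ and $p^2/B\le m\le2p^2/B$. By a union bound and (2),
$$\Pr[r\le\delta]\le\binom m2\frac{A(\delta)}{p^4}\le\frac{6H^2}{B^2}\le0.06.$$

Let $r_0$ be the least nonnegative number with $A(r_0)>(200B)^2$. If there is none, then $H(r)\le200B$ by (2), and we are done. If $0<r\le r_0$, then entries sharing a bin of width $r$ differ by strictly less than $r_0$, so again $H(r)\le200B$. It remains to show that $\Pr[r>r_0]\le0.06$.

Let $q_k$ be the probability that a sample falls in the $k$th bin of width $r_0$. By (2),
$$\chi:=\sum_kq_k^2=\frac{H(r_0)^2}{p^4}\ge\frac{A(r_0)}{3p^4}>\frac{200^2}{3m^2}.$$
Let $Z$ count the pairs of samples that share such a bin. Its mean is $\lambda=\binom m2\chi\ge200^2/12$. Disjoint pairs of samples are independent, and $\sum_kq_k^3\le\chi^{3/2}$, so
$$\operatorname{Var}Z\le\lambda+m(m-1)(m-2)\chi^{3/2}\le\lambda+(2\lambda)^{3/2}.$$
If $r>r_0$ then $Z=0$. By Chebyshev's inequality, this has probability at most $1/\lambda+3/\sqrt\lambda<0.06$. □

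*Proof of Theorem 1.* Consider a phase with $10H\le B<p^2$, and condition on any radius satisfying Lemma 3. Since $2^tp=B$, Lemma 2 gives
$$E|G|\le(5\cdot200^2+1200)B<0.11\,C_0B.$$
By Markov's inequality, step (4) is reached with probability at least $0.89$. It then returns, because $r>\delta$. So every phase with $B\ge10H$ ends the algorithm with probability at least $3/4$, whatever happened before.

Phase $t$ reads $O(2^tp)$ entries and takes expected further time $O(2^tp+(t+1)p\log p)$. Let $t_0$ be the least $t$ with $2^tp\ge10H$. Since $H\ge p$, we have $2^{t_0}p\le20H$. Phase $t_0+k$ is reached with probability at most $4^{-k}$.

Summing over the phases gives $O(H)$ expected reads and $O(H+(t_0+1)^2p\log p)$ expected further time. Finally,
$$(t_0+1)^2\log p\le(t_0+1)^4+\log^2p=O(H/p+\log^2p).\qquad\square$$

## 6 Lower bounds

We call an algorithm *correct* on a class of inputs if, on each of them, it returns a closest pair with probability at least $2/3$.

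**Theorem 2.** *Let $10p\le B\le p^2$, and let $\mathcal C$ be the class of $p\times p$ correlation matrices with $H\le B$.*

*(a) Every algorithm correct on $\mathcal C$ reads $\Omega(B)$ entries in expectation on some member of $\mathcal C$.*

*(b) Every deterministic algorithm correct on $\mathcal C$ reads $\Omega((pB)^{2/3})$ entries on some member of $\mathcal C$.*

**Theorem 3.** *Let $h=h_\delta$ be the histogram of a $p$-point metric space with $\delta>0$, diameter at most $\Delta\delta$, and $H\ge12p$. Then there is a metric space with at most $p$ points, the same $\delta$, and histogram at most $h$ in every bin, on which every algorithm correct on all metric spaces reads*
$$\Omega\!\left(H\big/\sqrt{\log p\,\log(2\Delta)}\right)$$
*entries in expectation.*

Thus, up to these logarithms, $H$ is the best possible bound for general metrics among all bounds that are monotone in the histogram.

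We use the standard sensitivity argument [17]. Call a pair $e$ *sensitive* if changing the entry $e$ alone gives an input of the class in which $e$ is the unique closest pair.

**Lemma 4.** *On an input with $N$ sensitive pairs, a correct algorithm reads at least $\frac23N-1$ entries in expectation.*

*Proof.* For a sensitive pair $e$, run the algorithm on the original and the changed input with the same random choices. The two runs agree unless $e$ is read. So on the original input, $\Pr[e\text{ is read}]+\Pr[e\text{ is returned}]\ge2/3$. Now sum over $e$. □

Call $i$ and $j$ *twins* if $\theta_{il}=\theta_{jl}$ for all $l\ne i,j$. In a metric space, the distance between twins can be lowered to any positive value without violating the triangle inequality. In a correlation matrix, the correlation between twins can be raised to any value up to $1$. The value $1$ is obtained by replacing $x_j$ with $x_i$, and the intermediate values follow by convexity.

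*Proof of Theorem 2.* Given $s\le p/2$, divide the variables into groups of size $s$, with at most one smaller group. Give group $a$ a number $y_a\in(0,1)$, chosen so that the products $y_ay_b$ with $a\le b$ are distinct. For $i\ne j$ in groups $a$ and $b$, set $\rho_{ij}=y_ay_b$.

This matrix $\Sigma_s$ is positive definite, since it is a rank-one positive semidefinite matrix plus a positive diagonal. Members of a group are twins, and each off-diagonal value occurs at most $2s^2$ times.

(a) Take $s=\lfloor B/2p\rfloor\ge5$. Raise the correlation of one pair of twins $e_0$ until its angle $\delta>0$ is so small that distinct values fall in distinct bins. Then $H^2\le p^2+2s^2p^2\le B^2$.

Now raise any other within-group pair, disjoint from $e_0$, to correlation $1$. That pair becomes the unique closest pair, and the new matrix has $H^2\le(p+2)^2+2s^2p^2\le B^2$. So at least $\lfloor p/s\rfloor\binom{s-2}2=\Omega(B)$ pairs are sensitive, and Lemma 4 applies.

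(b) Take $s=\lfloor(B^2/8p)^{1/3}\rfloor$, so that $4\le s\le p/2$. Let $N$ be the number of within-group pairs, so $N\le ps/2$ and $N=\Omega(ps)$. Run the algorithm on $\Sigma_s$ until it halts or has read $N-2$ distinct pairs. Some within-group pair $\{i,j\}$ has been neither read nor returned.

Freeze every pair that was read, together with its image under the transposition of $i$ and $j$. At most $ps$ pairs are frozen. Perturb the other off-diagonal entries slightly, giving each orbit of the transposition its own new value. The matrix remains positive definite, and $i$ and $j$ remain twins. Raise $\rho_{ij}$ to $1$.

In the resulting matrix $\delta=0$. The frozen values fill at most $2ps$ entries, each with multiplicity at most $2s^2$, and each new value has multiplicity at most $4$. Hence
$$H^2\le(p+2)^2+4ps^3+4p^2\le B^2.$$
On this matrix the algorithm receives the same answers as before. It cannot have halted, since it did not return $\{i,j\}$. So it reads at least $N-2=\Omega((pB)^{2/3})$ entries. □

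*Proof of Theorem 3.* Bin $0$ and the bins with $h(k)<64$ contribute at most $65p^2\le H^2/2$ to $H^2$. Classify the other bins by $\lfloor\log k\rfloor$ and $\lfloor\log h(k)\rfloor$. There are at most $2\log p\,\log(2\Delta)$ classes. So some class consists of $m$ bins with counts in $[\tau,2\tau)$, where $\tau\ge64$ and
$$16m\tau^2\ge\frac{H^2}{\log p\,\log(2\Delta)}.$$

Form $c=\lfloor\sqrt m\rfloor$ groups of $s=\lfloor\sqrt{\tau/2}\rfloor\ge5$ points each. Since $m\tau\le p^2$, there are at most $p$ points. Assign a different bin $k$ of the class to each of the $c(c+1)/2\le m$ unordered pairs of groups, including each group paired with itself. Set the corresponding distances to $k\delta$.

These distances are within a factor of two of each other, so they form a metric. Each assigned bin receives at most $2s^2\le\tau$ entries. Lower one within-group distance to $\delta$, if it is not already $\delta$. The histogram stays below $h$, because $h(1)\ge2$.

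Every within-group pair disjoint from the lowered pair is sensitive, since its distance can be lowered to $\delta/2$. There are at least $c\binom{s-2}2\ge3$ such pairs, and this number is $\Omega(\sqrt m\,\tau)$. Apply Lemma 4. □

## 7 Random correlations

We return to the question of [1]. A random matrix $\theta$ is *dissociated* [18] if, for any two disjoint sets of variables, the entries within the first are independent of the entries within the second. This holds whenever the vectors $x_i$ are independent. A model *requires* $N$ reads if every algorithm that is correct on all correlation matrices makes at least $N$ reads on it in expectation. The hard models below depend on $p$, which we take to be large.

**Theorem 4.** *Fix $D\ge2$ and $K\ge1$. Let $\theta$ be a dissociated random pseudometric with values in $[0,\pi]$. Suppose that each $\theta_{ij}$ with $i\ne j$ has a density bounded by $K$, and that*
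$$K^{-1}r^D\le\Pr[\theta_{ij}\le r]\le Kr^D\qquad(0<r\le\pi).$$
*Then Algorithm 3 uses $O(p^{2-1/D})$ expected reads and time. For each integer $D\ge2$ there is a $K$ for which some random correlation matrix of this kind requires $\Omega(p^{2-1/D})$ reads.*

**Theorem 5.** *Consider random correlation matrices in which each $\rho_{ij}$ with $i\ne j$ is uniform on $[-1,1]$.*

*(a) Some such model requires $\Omega(p^2)$ reads.*

*(b) On every dissociated such model, Algorithm 3 makes $O(p^{3/2})$ expected reads. Some dissociated such model requires $\Omega(p^{3/2})$ reads.*

*(c) If the correlations are pairwise independent, then for each $\varepsilon>0$ an exact algorithm with one bridge makes $O_\varepsilon(p)$ reads with probability at least $1-\varepsilon$. Every such model requires $\Omega(p)$ reads.*

Case (c) is realized by independent uniform vectors on the sphere $S^2$. So the linear rate of [1] survives under pairwise independence of the correlations, but it does not follow from independence of the variables.

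We need a tail bound for $\delta$ (Lemma 5) and a source of sensitive pairs (Lemma 6).

**Lemma 5.** *Under the hypotheses of Theorem 4, $\Pr[\delta>r]\le C\exp(-c\,p\,r^{D/2})$ for all $r>0$, where $C,c>0$ depend only on $D$ and $K$.*

*Proof.* We may assume $r\le\pi$. Consider a set of $g=\lceil2(\pi/r)^{D/2}\rceil$ variables, and let $N_r$ count its pairs at distance at most $r$. Then $EN_r=\Omega(1)$ and $EN_{2r}=O(1)$.

View these $N_r$ pairs as the edges of a graph, with maximum degree $d$. Let $N'$ count the ordered pairs of disjoint edges, so that $N'\ge N_r(N_r-2d)$. Dissociation gives $EN'\le(EN_r)^2$.

If $N_r\ge4d$, then $N_r^2\le2N'$. Otherwise $N_r^2<16d^2\le32N_{2r}$, because a vertex and its $d$ neighbors are pairwise within $2r$. Hence $EN_r^2=O(1)$, and
$$\Pr[N_r>0]\ge\frac{(EN_r)^2}{EN_r^2}=\Omega(1).$$
The lemma follows by taking $\lfloor p/g\rfloor$ disjoint sets of $g$ variables, which are mutually independent. □

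Our hard models have the form
$$x_i=z_i\oplus\sigma_ie_i,\qquad\sigma_i=\sqrt{1-\|z_i\|^2}, \tag{4}$$
where the $z_i$ are iid in the unit ball of a Hilbert space and the $e_i$ are orthonormal. Then $\rho_{ij}=\langle z_i,z_j\rangle$ for $i\ne j$, and the model is dissociated.

For a prime $q$, the $q$ integers $2qj+(j^2\bmod q)$, $0\le j<q$, lie in $[0,2q^2-1]$. They form a Sidon set: the sum of two of them determines the summands up to order [19]. Draw a *label* $a$ uniformly from this set, draw $u$ uniformly from $[0,1]$, and define the *loading*
$$y=\tfrac12\exp\left(-\frac{a+u}{2q^2}\right).$$

Loadings with the same label differ by at most $1/(4q^2)$. Nevertheless, the product $yy'$ of two independent loadings has bounded density. Indeed, $a+a'$ takes each value with probability at most $2/q^2$, and the integer translates of the density of $u+u'$ sum to $1$. So $(a+u+a'+u')/(2q^2)$ has density at most $4$. It follows that
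$$yy'\in[e^{-2}/4,\,1/4],\ \text{ with density at most }16e^2<128. \tag{5}$$

**Lemma 6.** *In model (4), suppose that with a fixed probability $\eta>0$ the vector $z_i$ has the form $\pm(v\oplus y)$, where $y$ is a loading and $v$ is a fixed vector with $\|v\|^2\le1/4$. If $q=o(p)$ and $\Pr[\delta\le q^{-2}]\le1/4$, then the model requires $\Omega(p^2/q)$ reads.*

*Proof.* With probability at least $1/2$, we have $\delta>q^{-2}$ and at least $\eta p/2$ variables of the stated form. These variables fall into $2q$ groups by sign and label. By convexity, $\Omega(p^2/q)$ pairs $\{i,j\}$ lie within a group.

For such a pair, replace $e_j$ by $e_i$ in $x_j$. This changes no entry other than $\theta_{ij}$. Since $y\le1/2$ and $\sigma\ge1/\sqrt2$, we have $|\sigma_i-\sigma_j|\le|y_i-y_j|$. So the two vectors are now within Euclidean distance $\sqrt2/(4q^2)$. Their angle is at most $\pi/2$ times this, which is less than $q^{-2}$. The pair is therefore sensitive, and Lemma 4 applies. □

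*Proof of Theorem 4.* At most $6p^3$ quadruples have a repeated index. For any other quadruple, $\theta_{ij}$ and $\theta_{kl}$ are independent. So $EA(r)\le2Krp^4+6p^3$.

Put $r_k=2^kp^{-2/D}\ge1/p$, so that $EA(r_k)=O(2^kp^{4-2/D})$. By (2), $H\le\sqrt{A(\delta)}$. We split according to the size of $\delta$ and use Cauchy-Schwarz and Lemma 5:
$$EH\le\sqrt{EA(r_0)}+\sum_{k\ge1}\sqrt{EA(r_k)\Pr[\delta>r_{k-1}]}=O(p^{2-1/D}).$$
Theorem 1 now gives the upper bound.

For the lower bound, fix a unit vector $\omega_0\in\mathbb R^{D+1}$. In (4), let $z_i$ be uniform on $S^D$ with probability $1/2$, and equal to $y\omega_0$ otherwise.

The angle between two variables of the first kind has density proportional to $\sin^{D-1}\theta$. Every other correlation lies in $[-1/2,1/2]$ and has bounded density. This follows from (5), from $y\ge1/(2e)$, and from the bounded density of a coordinate on $S^D$ for $D\ge2$. So the hypotheses hold with a constant $K$ depending only on $D$.

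Choose a prime $q=\Theta(p^{1/D})$ with $q^{2D}\ge2Kp^2$. A union bound gives $\Pr[\delta\le q^{-2}]\le1/4$, and Lemma 6 applies with $v=0$. □

*Proof of Theorem 5.* A uniform correlation has an angle with density $\frac12\sin\theta$, and
$$r^2/\pi^2\le\Pr[\theta_{ij}\le r]\le r^2/4\qquad(0<r\le\pi). \tag{6}$$

(a) For $i\ne j$ let $\rho_{ij}=\epsilon_i\epsilon_jU$, with independent fair signs $\epsilon_i$ and a single independent $U$ uniform on $[0,1]$. This is a correlation matrix, and $\delta>0$ almost surely. At least $p^2/4-p/2$ pairs have equal signs. They are twins, and hence sensitive.

(b) The upper bound is Theorem 4 with $D=2$. For the lower bound we need a model as in Lemma 6 whose correlations are exactly uniform. We build it from three kinds of vectors, one of which fills in the density that the others leave missing.

Let $f$ be the density of $\frac14+yy'$. By (5), $f$ is supported in $[\frac14,\frac12]$ and $f<128$. On $[0,\frac12]$ define
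$$\psi=\tfrac12\mathbf 1_{[0,15/64]}+\frac f{256},\qquad g(t)=\Big(\tfrac12+\int_t^{1/2}(1-\psi)\Big)^{1/2},\qquad\gamma=-g'.$$
Then $0\le\psi\le\frac12$ and $\int\psi=31/256$. With $\beta=1/\sqrt2$, it follows that $g(0)=15/16$, $g(\frac12)=\beta$ and $0<\gamma\le\beta$.

Draw $z\in L^2[0,\frac12]\oplus\mathbb R\oplus\mathbb R^3\oplus\mathbb R\oplus\mathbb R$ as follows.

- *Type I*, with probability $\beta$: $z=(\mathbf 1_{[0,1/2]},\frac12,\frac12\omega,0,0)$, where $\omega$ is uniform on $S^2$.
- *Type II*, with probability $\frac{15}{16}-\beta$: $z=(\mathbf 1_{[0,t]},0,0,0,0)$, where $t$ has density proportional to $\gamma$.
- *Type III*, with probability $\frac1{16}$: $z=(\frac14\gamma,\frac14\beta,\frac14\beta\omega_0,c,y)$, where $\omega_0\in S^2$ is fixed and $y$ is a loading.

In type III, the first three components have squared norm at most $5/64$. We choose the constant $c$ so that the first four have squared norm exactly $1/4$. All three types then lie in the unit ball.

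We compute the density of $\langle z,z'\rangle$ for two independent draws, using the fact that each coordinate on $S^2$ is uniform on $[-1,1]$.

- If both draws have type I, the product is $\frac34+\frac14\langle\omega,\omega'\rangle$. This case has probability $\frac12$, so it contributes density $1$ on $[\frac12,1]$.
- For $t<\frac12$, the probability that neither draw has type III and the product exceeds $t$ is $g(t)^2$. So the remaining pairs without type III contribute density $1-\psi$ on $[0,\frac12]$.
- Against a vector of type III, a vector of type II gives $\frac14(g(0)-g(t))$. This puts density $4$ on $[0,\frac14(\frac{15}{16}-\beta)]$. A vector of type I gives $\frac14(\frac{15}{16}-\beta)+\frac\beta8(1+\langle\omega_0,\omega\rangle)$, which continues the density $4$ up to $\frac{15}{64}$. With the weight $2\cdot\frac1{16}$, these pairs contribute $\frac12\mathbf 1_{[0,15/64]}$.
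- If both draws have type III, they contribute $f/256$.

The total is $1$ on $[0,1]$. Multiplying each $z_i$ by an independent fair sign makes every correlation uniform on $[-1,1]$.

Take a prime $q\in[\sqrt p,4\sqrt p]$. By (6) and a union bound, $\Pr[\delta\le q^{-2}]\le1/8$. Lemma 6 gives the lower bound $\Omega(p^{3/2})$.

(c) Read all angles to variable 1. Examine the other pairs in increasing order of the gap $|\theta_{i1}-\theta_{j1}|$, and stop when the gap exceeds the smallest angle seen between distinct variables. By (1) this algorithm is exact, and it examines only pairs whose gap is at most $\delta$.

By (6), pairwise independence and Chebyshev's inequality, $\Pr[\delta>L/p]\le4\pi^2/L^2$. The angles $\theta_{i1}$ and $\theta_{j1}$ are independent with density at most $\frac12$, so the expected number of pairs with gap at most $L/p$ is at most $Lp/2$. Choose $L$ large in terms of $\varepsilon$ and apply Markov's inequality.

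For the lower bound, note that $\delta>0$ almost surely. If $x_i$ is replaced by a copy of another variable, the unique closest pair contains $i$. As in Lemma 4, with probability at least $2/3$ the algorithm must read or return a pair containing $i$. Summing over $i$ gives at least $p/3-1$ expected reads. □

## 8 Discussion and future work

The norm of the histogram bounds the cost of finding the most correlated pair under any dependence, and no smaller function of that norm does. The guarantee is a worst case over the datasets compatible with the histogram, and a particular dataset may be much easier.

Several questions remain. We have not proved a deterministic upper bound to match Theorem 2(b). The hard models of §7 change with $p$, and it would be interesting to know how closely a single distribution can approach the same exponents for all $p$. Finally, the rule of Algorithm 1 has no tuning parameter other than the number of bridges, and it should be compared experimentally with existing rules for choosing pivots.
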